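# Orthogonal Matching Pursuit with Dependent Non-Gaussian Designs: Covariance Is Not Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal Matching Pursuit (OMP) is known to select $k$ relevant variables out of $p$, with no false discoveries, from order $k\log p$ observations when the design has independent sub-Gaussian entries or suitably correlated Gaussian rows. We ask what happens for sub-Gaussian rows with dependent coordinates. The covariance matrix does not determine the answer. For an isotropic mixture of two Gaussians and a fixed coefficient vector, OMP needs order $k^2$ observations, even without noise, and this is the worst possible order.

We then identify the responsible feature of the design. If the rows contain an independent Gaussian component, of any fixed relative size, order $\Lambda k\log p$ observations suffice. Here $\Lambda$ bounds the squared norm of a slice of the fourth cumulant tensor, together with its higher-order analogues. The dependence on $\Lambda$ is optimal up to the logarithm. In particular, the rate $k\log p$ holds when the non-Gaussian part is a linear image of independent variables, or is symmetric and satisfies a Poincaré inequality.

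## 1 Introduction

We study the regression model
$$Y=X\beta+\epsilon,$$
in which $X$ is an $n\times p$ matrix with independent rows and $\beta$ is a fixed vector with $k$ non-zero entries. The goal is to find the support $S$ of $\beta$ when $p$ is large.

Joseph [8] showed that OMP does this with $n$ of order $k\log p$ in two settings. In the first, the entries of $X$ are independent and sub-Gaussian. In the second, the rows are Gaussian, with a covariance satisfying eigenvalue and irrepresentable conditions. One theorem dispenses with normality and the other with independence. Can one dispense with both, keeping the same conditions on the covariance? If not, what else about the design matters?

Both proofs use the same fact. After linear regression on the relevant variables, an irrelevant variable is independent of them, and so is independent of the choices OMP makes among them. For a general design it is merely uncorrelated with them. We show that this difference can raise the sample size to order $k^2$. Our main theorem gives a replacement for independence, in terms of moments of a single row, and restores the rate $k\log p$ for large classes of non-Gaussian designs.

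After recalling the algorithm and earlier work, we give the worst-case results in Subsection 2.1 and the main theorem in Subsection 2.2. Sections 3 to 5 contain the proofs. Auxiliary estimates are in the appendices.

### 1.1 The Orthogonal Matching Pursuit algorithm

We use the normalized stopping rule of [8], with threshold $\tau>0$. Let $X_j$ be the $j$th column of $X$. Start with $R_0=Y$ and $\hat S_0=\emptyset$. At step $i\ge1$:

- Stop if $\max_j|X_j^TR_{i-1}|\le\tau\|R_{i-1}\|$.
- Otherwise, add the smallest maximizing index to $\hat S_{i-1}$ to form $\hat S_i$.
- Let $R_i$ be the residual from the least squares fit of $Y$ on the columns in $\hat S_i$.

Write $\hat S$ for the final set, $\hat\beta$ for the final coefficient vector, and $\hat F=S\setminus\hat S$.

*Notation.* For vectors, matrices and tensors, $\|\cdot\|$ is the Euclidean norm of the array of entries. The spectral norm is $\|\cdot\|_{op}$. The letter $C$ denotes constants that may change from line to line. They may depend on the fixed parameters $a,K,K',s_{min},\omega,\gamma,B$ below, but never on $n,p,k,\sigma,\beta$ or $\Lambda$.

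### 1.2 Related work

Tropp and Gilbert [14] proved noiseless recovery from order $k\log p$ observations for designs with independent columns. Fletcher and Rangan [6] obtained the sufficient sample size $(2+o(1))k\log(p-k)$ for independent Gaussian entries. Joseph [8] treated the two settings described above. Less is known for other dependent designs. Kunis and Rauhut [9] analyzed the first step for random Fourier samples. Saad, Blanchard and Arlot [13] allow general bounded designs under population conditions, but their online algorithm draws fresh observations for successive selections.

Deterministic conditions [2, 3, 16] apply regardless of dependence, but lead to sample sizes quadratic in $k$. The negative results of Rauhut [12] concern uniform recovery, where $\beta$ may be chosen after seeing $X$. In our lower bound $\beta$ is fixed beforehand. If false selections are tolerated or later removed, weaker conditions suffice [7, 17]. Our subject, as in [8], is whether OMP makes them at all.

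The fourth moment behind our example also produces the bias of misspecified least squares; see Lin et al. [11, Example 5]. Their analysis expands a smooth estimator, whereas OMP makes $k$ successive discontinuous choices.

We borrow several tools. The comparison with OMP restricted to $S$ comes from [14, 8], and the analysis at the stopping time follows [16, 8]. Expanding a Gaussian likelihood ratio by degree, and computing moments through independent copies of the signal, is standard for spiked models [10]. We also use a martingale inequality of Delyon [4], and iterate the Poincaré inequality in the manner of [1]. The new step is to represent one observation as a weak spike in the Gram matrix of the sample, and to deduce a bound for every vector computed from that matrix.

## 2 Results

The rows of $X$ are independent copies of a centered vector $x\in\mathbb R^p$, whose covariance $\Sigma$ has unit diagonal. The noise is $N(0,\sigma^2I)$, independent of $X$, with $\sigma\ge0$. We assume $k\ge1$ and $n\le p$. For $n>p$, the upper bounds hold with $p$ replaced by $n$. For $j\notin S$, put $a_j=\Sigma_{SS}^{-1}\Sigma_{Sj}$.

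**Condition 1.** $\mathbb E\exp\langle v,x\rangle\le\exp(K^2v^T\Sigma v/2)$ for all $v$.

**Condition 2.** $\Sigma_{SS}\succeq s_{min}I$ with $s_{min}>0$, and $\max_{j\notin S}\|a_j\|_1\le\omega<1$.

Our upper bounds share the conclusion
$$\hat S\subseteq S,\qquad \sum_{j\in\hat F}\beta_j^2\le\alpha|\hat F|,\qquad\|\hat\beta-\beta\|^2\le\alpha k,\qquad\text{where }\alpha=\frac{C\sigma^2\tau^2}{n}.\tag{1}$$
In particular, (1) gives $\hat S=S$ when $\min_{j\in S}\beta_j^2>\alpha$. Throughout, $a>0$ is an arbitrary fixed number.

### 2.1 Recovery with sub-Gaussian rows

We begin with a routine benchmark.

**Theorem 2.1.** *Assume Conditions 1 and 2. If $\tau^2\ge C(k+\log p)$ and $n\ge Ck\tau^2$, then (1) holds with probability at least $1-p^{-a}$.*

Thus order $k^2+k\log p$ observations always suffice. The following design shows that the quadratic term is needed.

Fix $\theta\in(0,1/4]$ and a set $D\subseteq S^c$ of size $m\ge1$. Let $w_S=\mathbf 1_S/\sqrt k$ and $w_D=\mathbf 1_D/\sqrt m$, and let $I_S$ be the coordinate projection onto $S$. Take
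$$x\sim\tfrac12N(0,I+\Delta)+\tfrac12N(0,I-\Delta),\qquad\Delta=\theta\,(I_S+w_Sw_D^T+w_Dw_S^T).\tag{2}$$
Here $\|\Delta\|_{op}\le1/2$ and $\Sigma=I$. Conditions 1 and 2 hold with $K^2=3/2$, $s_{min}=1$ and $\omega=0$.

**Theorem 2.2.** *Consider the design (2).*

*(a) There is $c>0$, depending only on $\theta$, with the following property. Let $\beta=\mathbf 1_S$ and $0\le\sigma^2\le k$. Suppose that $p\to\infty$ and*
$$k\log p\le n\le ck^2/m.$$
*With probability tending to one, OMP run without the stopping rule makes at least $cm$ false selections in its first $k$ steps. On this event no stopping rule returns $S$.*

*(b) For any $\beta$ with support $S$, conclusion (1) holds with probability at least $1-p^{-a}$ if $\tau^2\ge C(k/m+\log p)$ and $n\ge Ck\tau^2$.*

Taking $m=1$ shows that the worst-case sample size under Conditions 1 and 2 is of exact order $k^2$ when $\log p=o(k)$. Taking $m=\lfloor ck^2/n\rfloor$ gives at least order $k^2/n$ false selections. At the sample size $n\asymp k\log p$, which suffices for a Gaussian design with the same covariance, this is order $k/\log p$.

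The mechanism is as follows. In the population with the larger variance, the variables in $D$ are positively correlated with the response. In the other, they are negatively correlated. A chance upward fluctuation of $X_j^TY$, for $j\in S$, comes disproportionately from the first population. It therefore tends to come with a positive sample correlation, of order $n^{-1/2}$, between $X_j$ and $Xw_D$. OMP picks these indices first, so their correlations add instead of cancelling.

### 2.2 Sharper results for designs with a Gaussian component

**Condition 3.** For some $\gamma\in(0,1/2]$, one has $x=\sqrt{1-\gamma}\,u+\sqrt\gamma\,g$, where $g\sim N(0,\Sigma)$ is independent of $u$.

The vector $u$ then has covariance $\Sigma$ and satisfies Condition 1 with constant $\sqrt2K$. It may be discrete, and $\gamma$ may be any small constant. Condition 3 alone does not help OMP, since the design (2) satisfies it with $\gamma=1/2$.

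Define
$$\tilde u=\Sigma_{SS}^{-1/2}u_S,\qquad\phi_j=u_j-a_j^Tu_S,\qquad M_{j,r}=\mathbb E[\phi_j\,\tilde u^{\otimes r}]\quad(j\notin S).$$
By construction $M_{j,1}=0$. For Gaussian designs all the $M_{j,r}$ vanish.

**Condition 4.** There are $\Lambda,B\ge1$ such that
$$\|M_{j,2d+1}\|^2\le\Lambda\,(Bdk)^{d-1}\qquad\text{for all }j\notin S\text{ and }1\le d\le\log k.$$

For $d=1$, this says that the squares of the fourth cumulants $\operatorname{cum}(\phi_j,\tilde u_{i_1},\tilde u_{i_2},\tilde u_{i_3})$ sum to at most $\Lambda$. The next lemma, proved in Appendix B, verifies the condition in three families.

**Lemma 2.3.** *Assume Conditions 1 to 3. In each case below, Condition 4 holds with $B=C$ and the stated $\Lambda$, where $C$ depends only on $K$ and $K'$.*

*(a) Suppose $u=Az$ for some matrix $A$, where the $z_i$ are independent, have variance one, and satisfy $\mathbb Ee^{tz_i}\le e^{K't^2}$ for all $t$. Then $\Lambda=C$.*

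*(b) Suppose $\tilde u$ and $-\tilde u$ have the same law, and $\operatorname{Var}\psi(\tilde u)\le K'\,\mathbb E\|\nabla\psi(\tilde u)\|^2$ for smooth $\psi$. Then $\Lambda=C$.*

*(c) Suppose that, given a latent variable $\xi$, the vector $u$ is centered Gaussian with covariance at most $K'\Sigma$. Let $\Gamma_\xi=\operatorname{Cov}(\tilde u\mid\xi)$ and $c_{j,\xi}=\operatorname{Cov}(\tilde u,\phi_j\mid\xi)$. Then*
$$\Lambda=C\Big(1+\max_{j\notin S}\mathbb E\big[\|c_{j,\xi}\|^2\,\|\Gamma_\xi-I\|^2\big]\Big).$$

Part (b) adds no restriction on the coordinates outside $S$. They may be discontinuous functions of $u_S$. Our main result is the following.

**Theorem 2.4.** *Assume Conditions 1 to 4. If*
$$\tau^2\ge C\Lambda\log p\qquad\text{and}\qquad n\ge Ck\tau^2,$$
*then (1) holds with probability at least $1-p^{-a}$.*

Combining it with Lemma 2.3 gives the Gaussian rates.

**Corollary 2.5.** *Assume Conditions 1 to 3, and either (a) or (b) of Lemma 2.3. There are constants $C_1,C_2$ such that, if*
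$$\tau=C_1\sqrt{\log p},\qquad n\ge C_2k\log p,\qquad\min_{j\in S}|\beta_j|>C_2\sigma\sqrt{(\log p)/n},$$
*then $\hat S=S$ with probability at least $1-p^{-a}$.*

For the design (2), one has $\Gamma_\xi-I=\pm2\theta I$ and $\|c_{j,\xi}\|^2\le4\theta^2/m$. Lemma 2.3(c) gives $\Lambda=C(1+k/m)$. Varying $m$ in Theorem 2.2(a), we see that order $\Lambda k$ observations can be necessary for every $\Lambda$ between $C\log p$ and $k$. So Theorem 2.4 is sharp up to the factor $\log p$ in this range. For larger $\Lambda$, Theorem 2.1 takes over.

## 3 Proof of results in Subsection 2.1

Put $\tilde X=X_S\Sigma_{SS}^{-1/2}$, $G=\tilde X^T\tilde X$, and $\mathbf f_j=X_j-X_Sa_j$ for $j\notin S$. All our upper bounds use the following reduction.

**Lemma 3.1.** *Assume Conditions 1 and 2, and $n\ge C(k+\log p)$. There are a random vector $\eta$, independent of $X$, and unit vectors $V_0,\dots,V_k$ that are functions of $(G,\eta)$, with the following property. Set*
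$$\kappa=n^{-1/2}\max_{0\le i\le k,\ j\notin S}|\mathbf f_j^T\tilde XV_i|.$$
*Outside an event of probability $p^{-a}/2$, the inequalities $\tau^2\ge C(\kappa^2+\log p)$ and $n\ge Ck\tau^2$ imply (1).*

*Proof.* Write $\tilde X=OG^{1/2}$, where $O$ has orthonormal columns. Then $O^T\epsilon=\sigma\eta$, with $\eta$ standard normal and independent of $X$.

Run OMP on the columns in $S$ alone for $k$ steps, without stopping. Call the residuals $\tilde R_0,\dots,\tilde R_k$. The selections and fitted coefficients depend only on $X_S^TX_S$ and $X_S^TY$, which are functions of $(G,\eta)$. Thus, when $G$ is invertible,
$$\tilde R_i=\tilde Xv_i+\epsilon^\perp.$$
Here $v_i$ is a function of $(G,\eta)$, and $\epsilon^\perp$ is the part of $\epsilon$ orthogonal to the columns of $X_S$. Let $V_i=v_i/\|v_i\|$, using a fixed unit vector when this is undefined.

Let $b$ be the least squares coefficient vector of $Y$ on $X_S$. By Lemma A.1 and Gaussian tail bounds conditional on $X$, outside an event of probability $p^{-a}/2$,
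$$G\succeq\tfrac n2I,\qquad\tfrac12n\sigma^2\le\|\epsilon^\perp\|^2\le2n\sigma^2,$$
$$\max_{j\notin S}|\mathbf f_j^T\epsilon^\perp|\le C\sigma\sqrt{n\log p},\qquad\|b-\beta_S\|_\infty\le C\sigma\sqrt{(\log p)/n}.$$
Then $\|\tilde R_i\|^2\ge n(\|v_i\|^2+\sigma^2)/2$, so $|\mathbf f_j^T\tilde R_i|\le C(\kappa+\sqrt{\log p})\|\tilde R_i\|$. The assumption on $\tau$ gives
$$\max_{j\notin S}|X_j^T\tilde R_i|\le\omega\max_{j\in S}|X_j^T\tilde R_i|+(1-\omega)\tau\|\tilde R_i\|.$$
If the maximum over $S$ exceeds $\tau\|\tilde R_i\|$, it strictly exceeds the maximum over $S^c$. Otherwise neither maximum exceeds $\tau\|\tilde R_i\|$. By induction, OMP follows the restricted run until it stops. Hence $\hat S\subseteq S$.

The final residual is $R=X_S(b-\hat\beta_S)+\epsilon^\perp$, and $X_S^TR$ is supported on $\hat F$. With $\mathcal E=\|X_S(b-\hat\beta_S)\|^2$, the stopping rule yields
$$\tfrac12ns_{min}\,\mathcal E\le\|X_S^TR\|^2\le|\hat F|\,\tau^2(\mathcal E+2n\sigma^2).$$
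Since $n\ge Ck\tau^2$, we get $\|b-\hat\beta_S\|^2\le C\mathcal E/n\le C\sigma^2\tau^2|\hat F|/n$. The bound on $\|b-\beta_S\|_\infty$ and the fact that $\hat\beta_{\hat F}=0$ now give (1). ∎

*Proof of Theorem 2.1.* Each entry of $\mathbf f_j$ is uncorrelated with the corresponding row of $\tilde X$. By Lemma A.1 and a union bound,
$$\kappa\le n^{-1/2}\max_{j\notin S}\|\tilde X^T\mathbf f_j\|\le C\sqrt{k+\log p}$$
with probability at least $1-p^{-a}/2$. Apply Lemma 3.1. ∎

*Proof of Theorem 2.2.* Put $\varphi=Xw_D$. We first prove (b). For $j\in D$, the vector $X_j-\varphi/\sqrt m$ has independent centered normal entries of variance at most one, and is independent of $(X_S,\epsilon)$. The same is true of $X_j$ for $j\notin S\cup D$. Applying Lemma A.1 to $X_S^T\varphi$ gives $\kappa^2\le C(k/m+\log p)$ with probability at least $1-p^{-a}/2$. Lemma 3.1 proves (b).

For (a), take $c\le1$ and put $\delta=\sqrt{k/n}$. The assumptions imply $\delta\to0$, $k\to\infty$ and $m\log p\le k$. In the rest of this proof $C$ is an absolute constant.

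*Step 1: the initial correlations.* Let $\xi_\ell=\pm1$ be the population of row $\ell$, let $s_\ell^2=1+\theta\xi_\ell$, and put $h=Xw_S$. For $j\in S$ we may write
$$X_{\ell j}=h_\ell/\sqrt k+s_\ell(g_{\ell j}-\bar g_\ell).$$
The $g_{\ell j}$ are independent standard normals, independent of $(\xi,h,\varphi,\epsilon)$, and $\bar g_\ell$ is their average over $j\in S$. Define
$$z_j=\frac1{\sqrt{nk}}\sum_\ell s_\ell Y_\ell g_{\ell j},\qquad z_j'=\frac1{\sqrt n}\sum_\ell s_\ell\varphi_\ell g_{\ell j}.$$
Recall that $Y=\sqrt k\,h+\epsilon$. Given $(\xi,h,\varphi,\epsilon)$, the pairs $(z_j,z_j')$ are therefore i.i.d. centered normal. Up to $o_P(1)$, their variances are
$$v=1+\theta^2+\sigma^2/k\in[1,3]\qquad\text{and}\qquad1,$$
and their covariance is $\mathbb E[(1+\theta\xi_1)\theta\xi_1]=\theta^2$. Thus $z_j-\theta^2z_j'$ has conditional variance $v-\theta^4+o_P(1)$.

From now on divide $X$, $Y$ and $\varphi$ by $\sqrt n$, which does not change the selections. The representation above gives
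$$X_j^TY=1+\delta(z_j+o_P(1)),\qquad X_j^T\varphi=\frac{z_j'+o_P(1)}{\sqrt n},\qquad\varphi^TY=O_P(\delta),\tag{3}$$
with error terms that do not depend on $j\in S$.

Let $t\ge1$ be a constant to be chosen, and put $\rho=\frac13\mathbb P(N(0,1)>t)$. Note that $\mathbb E(N(0,1)-t)_+\le3\rho$. With probability tending to one, the following hold.

(i) At least $2\rho k$ indices $j\in S$ have $z_j\ge t\sqrt v$.

(ii) $\sum_{j\in S}\big(z_j-\theta^2z_j'-t\sqrt{v-\theta^4}\big)_+\le6\rho k$.

(iii) For every $F\subseteq S^c$ with $|F|\le m$, the columns in $S\cup D\cup F$, together with the standardized noise vector divided by $\sqrt n$, have Gram matrix within $C\delta$ of the identity in spectral norm.

The first two follow from the law of large numbers. The third follows from Lemma A.1 and a union bound over at most $e^{2k}$ sets. We work on this event, with the errors in (3) negligible, and with $p$ large. In particular $\|Y\|^2\le3k$.

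Let $i_0=\lfloor\rho k\rfloor$. Suppose that fewer than $c_1m$ of the first $i_0$ selections are false, where $c_1\le1$ will be chosen below. We derive a contradiction.

For $i\le i_0$, write $A=\hat S_i$ and $T=A\cap S$, and let $b$ be the least squares coefficient vector on $A$. By (iii),
$$\|X_A^TY-\mathbf 1_T\|\le C\delta\sqrt k,\qquad\|b-\mathbf 1_T\|\le C\delta\sqrt k,\qquad\|b\|\le2\sqrt{\rho k}.\tag{4}$$

*Step 2: the selected indices have large $z_j$ on average.* By (iii) and (4), $\|X_{S\setminus T}^TX_Ab\|\le C\delta\sqrt{\rho k}$. At least $\rho k$ of the indices in (i) lie outside $T$, so one of them has $|X_j^TX_Ab|\le C\delta$. Hence
$$\max_j|X_j^TR_i|\ge1+\delta(t\sqrt v-C).$$
Refitting does at least as well as adjusting only the new coefficient. Thus, for $i<i_0$,
$$\|R_i\|^2-\|R_{i+1}\|^2\ge(1+C\delta)^{-1}\max_j|X_j^TR_i|^2.\tag{5}$$
Summing gives $\|Y\|^2-\|R_i\|^2\ge i\,[1+2\delta(t\sqrt v-C)]$.

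On the other hand, for $i_0/2\le i\le i_0$, expanding around $\mathbf 1_T$ and using (3) and (4) gives
$$\|Y\|^2-\|R_i\|^2\le(1+C\delta)\|X_A^TY\|^2\le i+2\delta\sum_{j\in T}z_j+C\delta i.$$
For these $i$ we conclude that $\sum_{j\in T}z_j\ge i(t\sqrt v-C)$.

*Step 3: they also have large $z_j'$ on average.* By (ii),
$$\sum_{j\in T}(z_j-\theta^2z_j')\le i\big(t\sqrt{v-\theta^4}+C\big).$$
Since $\sqrt v-\sqrt{v-\theta^4}\ge\theta^4/4$, subtraction gives $\theta^2\sum_{j\in T}z_j'\ge i(\theta^4t/4-C)$. Fix $t$, depending only on $\theta$, so that $\sum_{j\in T}z_j'\ge4i$. Then (3) implies
$$\sum_{j\in T}X_j^T\varphi\ge\rho k/\sqrt n.$$

*Step 4: the contradiction.* We have
$$\varphi^TR_i=\varphi^TY-\sum_{j\in T}X_j^T\varphi-\varphi^TX_A(b-\mathbf 1_T).$$
The first term is $o(k/\sqrt n)$. As $|A\cap D|<c_1m$, (iii) gives $\|X_A^T\varphi\|\le\sqrt{c_1}+C\delta$. By (4), the last term has magnitude at most $C(\sqrt{c_1}+\delta)k/\sqrt n$. Choose $c_1$ small enough, in terms of $\rho$, that $|\varphi^TR_i|\ge\rho k/(2\sqrt n)$. Then
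$$\max_{j\in D}|X_j^TR_i|\ge\frac{\rho k}{2\sqrt{nm}}\ge\frac{\rho}{2\sqrt c}\qquad(i_0/2\le i\le i_0).$$
By (5), at least $\rho k/3$ steps each reduce the squared residual norm by $\rho^2/(8c)$ or more. If $c<\rho^3/72$, the total exceeds $3k\ge\|Y\|^2$, which is impossible. Taking also $c\le c_1$ proves (a). ∎

## 4 Proof of results in Subsection 2.2

Fix $j\notin S$. Let $f_\ell$ be the $\ell$th entry of $\mathbf f_j$, and let $x_\ell\in\mathbb R^k$ be the $\ell$th row of $\tilde X$. In this section and the next, Conditions 1 to 4 hold. Unless stated otherwise, $q$ is an even positive integer with
$$\log n\le q\le k,\qquad n\ge C_0kq,\tag{6}$$
where $C_0$ is a sufficiently large constant.

The next proposition takes the place of independence. It requires no continuity of $V$.

**Proposition 4.1.** *Let $\eta$ be independent of $X$, and let $V$ be any unit vector that is a measurable function of $(G,\eta)$. Under (6), with probability at least $1-Cn^2e^{-q/4}$,*
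$$\Big|\sum_{\ell=1}^nf_\ell\langle x_\ell,V\rangle\Big|\le C\sqrt{n\Lambda q}.$$

*Proof of Theorem 2.4.* Let $q$ be the least even integer above $C'\log p$, for a large constant $C'$. If $k<q$, Theorem 2.1 already gives the result. Otherwise (6) holds. Apply Proposition 4.1 to each $j\notin S$ and each $V_i$ of Lemma 3.1. Since $k\le n\le p$, a union bound gives $\kappa^2\le C\Lambda\log p$ with probability at least $1-p^{-a}/2$. Lemma 3.1 completes the proof. ∎

The proposition rests on the following estimate for one row, which is proved in Section 5.

**Lemma 4.2.** *Assume (6). For $n/2\le n'\le n$, let $G'=\sum_{\ell\le n'}x_\ell x_\ell^T$. With probability at least $1-Cne^{-q/4}$,*
$$\big\|\mathbb E[f_1x_1\mid G']\big\|\le C\sqrt{\Lambda q/n}.$$

For comparison, the general maximal correlation bound for sums [5] gives order $\sqrt{k/n}$ here. That would only reproduce Theorem 2.1.

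*Proof of Proposition 4.1.* We bound the sum over $\ell\le\lceil n/2\rceil$. The remaining terms are handled by reversing the order of the rows.

Let $\mathcal F_\ell$ be generated by $\eta$, $G$ and $(f_i,x_i)_{i\le\ell}$. Put $\zeta_\ell=f_\ell\langle x_\ell,V\rangle$ and $G_\ell=\sum_{i\ge\ell}x_ix_i^T$. The vector $V$ is $\mathcal F_0$-measurable. Also, $\mathcal F_{\ell-1}$ is generated by $G_\ell$ and variables independent of rows $\ell,\dots,n$. Therefore
$$\mathbb E[\zeta_\ell\mid\mathcal F_{\ell-1}]=\big\langle V,\mathbb E[f_\ell x_\ell\mid G_\ell]\big\rangle.$$
Lemma 4.2 bounds this by $C\sqrt{\Lambda q/n}$ in magnitude.

Let $Q=\|\sum_{i\le n}f_i^2x_ix_i^T\|_{op}$. Then $\sum\zeta_\ell^2\le Q$. Since rows $\ell,\dots,n$ are exchangeable given $G_\ell$,
$$\mathbb E[\zeta_\ell^2\mid\mathcal F_{\ell-1}]\le\big\|\mathbb E[f_\ell^2x_\ell x_\ell^T\mid G_\ell]\big\|_{op}\le\tfrac2n\,\mathbb E[Q\mid G_\ell].$$
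Lemma A.2 gives $\mathbb P(Q>Cn)\le2e^{-q}$. As $\mathbb EQ^2\le Cn^2k^2$, it follows that $\mathbb E[Q\mathbf 1_{\{Q>Cn\}}]\le Cnke^{-q/2}$. By Markov's inequality, $\mathbb E[Q\mid G_\ell]\le Cn$ except with probability $Cke^{-q/2}$.

Taking a union bound over $\ell$, we have, outside an event of probability $Cn^2e^{-q/4}$,
$$\sum\big|\mathbb E[\zeta_\ell\mid\mathcal F_{\ell-1}]\big|\le C\sqrt{n\Lambda q},\qquad\sum\big(\zeta_\ell^2+\mathbb E[\zeta_\ell^2\mid\mathcal F_{\ell-1}]\big)\le Cn.$$

Following [4], use $e^{t-t^2/6}\le1+t+t^2/3$ for real $t$. To check this, note that the logarithm of the right side divided by the left vanishes at zero and has derivative $t^3/(9+9t+3t^2)$. Successive conditioning shows that, for real $\lambda$,
$$\mathbb E\exp\sum\Big(\lambda\zeta_\ell-\lambda\mathbb E[\zeta_\ell\mid\mathcal F_{\ell-1}]-\tfrac{\lambda^2}6\zeta_\ell^2-\tfrac{\lambda^2}3\mathbb E[\zeta_\ell^2\mid\mathcal F_{\ell-1}]\Big)\le1.$$
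The exponent therefore exceeds $q$ with probability at most $e^{-q}$. Taking $\lambda=\pm\sqrt{q/n}$ proves the proposition. ∎

## 5 Proof of results from Section 4

*Proof of Lemma 4.2.* By Condition 3 we may write
$$x_\ell=\sqrt\gamma\,(y_\ell+g_\ell),\qquad f_1=\sqrt{1-\gamma}\,\phi+\sqrt\gamma\,g_0.$$
The $g_\ell$, $\ell\ge1$, are standard normal vectors. The pair $(\phi,y_1)$ has the law of $(\phi_j,\sqrt{(1-\gamma)/\gamma}\,\tilde u)$. The centered normal variable $g_0$ is independent of $\phi$, of the $y_\ell$ and of the $g_\ell$, so it contributes nothing to the conditional mean. Writing $y=y_1$, it suffices to bound $\mathbb E[\phi\,(y+g_1)\mid G']$.

*Step 1: reduction to a spiked matrix.* Put $N=n'-k\ge n/4$. The matrix with rows $y_2,\dots,y_{n'}$ has rank at most $k$. Choose an orthogonal transformation of these $n'-1$ rows, depending only on them, that makes the first $N-1$ rows zero. Applied to $g_2,\dots,g_{n'}$, it again produces independent standard normal rows, independent of the $y_\ell$. Hence
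$$G'/\gamma=W_0^TW_0+G''.$$
Here $W_0$ is $N\times k$, with first row $y+g_1$ and the other rows independent standard normal. The matrix $G''$ is independent of $(\phi,y,W_0)$.

Independently, draw $\nu$ uniformly from $\{\pm N^{-1/2}\}^N$. Multiply $W_0$ on the left by an orthogonal matrix with first column $\nu$. The result is
$$W=\nu y^T+Z,$$
where $Z$ has independent standard normal entries and is independent of $(\phi,y,\nu)$. Moreover, $W^TW=W_0^TW_0$ and $W^T\nu=y+g_1$.

Let $\chi$ be the indicator of $\{\|y\|^2\le Ck\}$, with the constant chosen by Lemma A.1 so that $\mathbb P(\chi=0)\le e^{-k}$. Define $\mu(W)=\mathbb E[\chi\phi\,W^T\nu\mid W]$. Since $G'$ is a function of $(W,G'')$,
$$\mathbb E[\phi(y+g_1)\mid G']=\mathbb E[\mu(W)\mid G']+\mathbb E[(1-\chi)\phi(y+g_1)\mid G'].\tag{7}$$
The last term has expected norm at most $C\sqrt k\,e^{-k/2}$.

*Step 2: expansion of $\mu$.* Let $\mathbb P_0$ be the law of a standard normal $N\times k$ matrix. Given $y$, the density of $W$ with respect to $\mathbb P_0$ is
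$$L_y(W)=\mathbb E_\nu\exp\big(\nu^TWy-\|y\|^2/2\big)=1+\sum_{d\ge1}\langle P_d(W),y^{\otimes2d}\rangle.$$
This is the Taylor series of an even entire function of $y$, and it defines the symmetric tensors $P_d$. With $W$ held fixed, set
$$L=\mathbb E_y[\chi L_y],\qquad F=\mathbb E_{\phi,y}[\chi\phi\,(y+\nabla_y)L_y].$$
Bayes' formula gives $\mu=F/\mathbb E_yL_y$, so $\|\mu\|\le\|F\|/L$.

Let $A_r=\mathbb E[\chi y^{\otimes r}]$ and $\bar M_r=\mathbb E[\chi\phi\,y^{\otimes r}]$. Since $\chi$ restricts $y$ to a bounded set, we may integrate termwise:
$$L=\mathbb E\chi+\sum_{d\ge1}\langle P_d,A_{2d}\rangle,\qquad F=\bar M_1+\sum_{d\ge1}\langle P_d,T_d\rangle,\tag{8}$$
where $T_d=\bar M_{2d+1}+2d\,I_k\otimes\bar M_{2d-1}$. In the pairing with $T_d$, its first index is left free.

The following lemma is proved after the present proof. Put $d_*=\min(d,k)$.

**Lemma 5.1.** *Let $q$ be even and $N\ge4kq$. For every tensor $T$ of order $2d$ or $2d+1$,*
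$$\big(\mathbb E_0\|\langle P_d,T\rangle\|^q\big)^{1/q}\le\|T\|\Big(\frac{eq}{d_*N}\Big)^{d/2}.$$

*Step 3: the coefficient tensors.* Let primes denote an independent copy of $(\phi,y,\chi)$. Given $y'$ with $\chi'=1$, the variable $\langle y,y'\rangle$ is sub-Gaussian with scale $C\sqrt k$. If also $\chi=1$, it is at most $Ck$ in magnitude. Therefore
$$\|A_{2d}\|^2=\mathbb E[\chi\chi'\langle y,y'\rangle^{2d}]\le(Cd_*k)^d.\tag{9}$$
Since $\mathbb E[\phi y]=0$, we have $\|\bar M_1\|^2\le Cke^{-k}$. By (6), this is at most $Cq/n$.

We claim that
$$\|\bar M_{2d+1}\|^2\le C\Lambda(Cd_*k)^{d-1}\qquad(d\ge1).\tag{10}$$
For $d\le\log k$, this follows from Condition 4. Indeed, removing $\chi$ changes the tensor in norm by at most
$$\mathbb E\big[(1-\chi)|\phi|\,\|y\|^{2d+1}\big]\le e^{-k/2}(Ck)^{d+1}\le C.$$
For $d>\log k$, the Cauchy–Schwarz inequality and (9) give
$$\|\bar M_{2d+1}\|^2\le\big\|\phi\phi'\langle y,y'\rangle^3\big\|_{L^2}\,\big\|\chi\chi'\langle y,y'\rangle^{2d-2}\big\|_{L^2}\le Ck^{3/2}(Cd_*k)^{d-1}.$$
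The factor $k^{3/2}\le e^{3d/2}$ is absorbed in the constants. This proves (10).

Now $\|T_d\|\le\|\bar M_{2d+1}\|+2d\sqrt k\,\|\bar M_{2d-1}\|$, and $k\|\bar M_1\|^2\le C$. So the bound (10) also holds for $\|T_d\|^2$, with larger constants.

*Step 4: conclusion.* Apply Lemma 5.1 to each term of (8). If $C_0$ in (6) is large enough,
$$\|L-\mathbb E\chi\|_{L^q(\mathbb P_0)}\le\sum_{d\ge1}\Big(\frac{Ckq}N\Big)^{d/2}\le\frac1{4e},$$
$$\|F\|_{L^q(\mathbb P_0)}\le C\sqrt{\frac qn}+C\sqrt{\frac{\Lambda q}N}\sum_{d\ge1}\Big(\frac{Ckq}N\Big)^{(d-1)/2}\le C\sqrt{\frac{\Lambda q}n}.$$
Also $\mathbb E\chi\ge3/4$. By Markov's inequality, there is a set $\mathcal B$ with $\mathbb P_0(\mathcal B)\le2e^{-q}$, outside which $L\ge1/2$ and $\|\mu\|\le C\sqrt{\Lambda q/n}$.

Under the actual law of $W$, using $\mathbb E_0L^2\le4$,
$$\mathbb P(W\in\mathcal B)\le e^{-k}+\mathbb E_0[L\mathbf 1_{\mathcal B}]\le4e^{-q/2}.$$
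Jensen's inequality gives $\mathbb E\|\mu\|^2\le Ck$, so $\mathbb E[\|\mu\|\mathbf 1_{\mathcal B}]\le C\sqrt k\,e^{-q/4}$.

Thus the norm of (7) is at most $C\sqrt{\Lambda q/n}$ plus a non-negative variable with mean at most $C\sqrt k\,e^{-q/4}$. That variable exceeds $n^{-1/2}$ with probability at most $Cne^{-q/4}$. ∎

*Proof of Lemma 5.1.* Let $\nu_1,\dots,\nu_q$ be independent copies of $\nu$. For arbitrary fixed vectors $y_1,\dots,y_q$, Gaussian integration gives
$$\mathbb E_0\prod_{i=1}^qL_{y_i}=\mathbb E\exp\Big(\sum_{i<i'}\langle\nu_i,\nu_{i'}\rangle\langle y_i,y_{i'}\rangle\Big)=\sum_Hc_H\prod_{\{i,i'\}\in H}\langle y_i,y_{i'}\rangle.\tag{11}$$
The sum is over loopless multigraphs $H$ on $\{1,\dots,q\}$. Every $c_H$ is non-negative, because a monomial in independent random signs has mean zero or one.

Extract the terms of degree $2d$ in each $y_i$. The powers $y^{\otimes2d}$ span the symmetric tensors. Hence, for symmetric $U_1,\dots,U_q$ of order $2d$,
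$$\mathbb E_0\prod_{i=1}^q\langle P_d,U_i\rangle=\sum_{H\ 2d\text{-regular}}c_H\,H(U_1,\dots,U_q),$$
where $H(U_1,\dots,U_q)$ is the contraction of the tensors along the edges of $H$.

A contraction along a loopless multigraph is bounded in magnitude by the product of the norms. To see this, merge the tensors one at a time, summing over all shared indices. By Cauchy–Schwarz, the norm of each merger is at most the product of the two norms.

We may symmetrize $T$ in its $2d$ paired indices, since this does not increase its norm. If $T$ has a free index, expanding $\|\langle P_d,T\rangle\|^q$ adds a perfect matching to $H$, which creates no loops. In both cases,
$$\mathbb E_0\|\langle P_d,T\rangle\|^q\le\|T\|^q\sum_{H\ 2d\text{-regular}}c_H.$$

To bound the last sum, take all $y_i$ in (11) equal, with squared norm $s=\sqrt{d_*N/q}$. Put $v=qs/N\le1/2$. Let $J$ be a sum of $q$ independent random signs. For a standard normal $\zeta$,
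$$\mathbb Ee^{sJ^2/(2N)}=\mathbb E\cosh^q\big(\zeta\sqrt{s/N}\big)\le(1-v)^{-1/2}.$$
The $N$ coordinates of the $\nu_i$ are independent. So (11) is at most
$$\big[e^{-v/2}(1-v)^{-1/2}\big]^N\le e^{Nv^2/2}=e^{qd_*/2}.$$
A $2d$-regular graph has $dq$ edges, and all terms of (11) are non-negative. The required sum is therefore at most $s^{-dq}e^{qd/2}$. Taking $q$th roots proves the lemma. ∎

## 6 Conclusion

For Gaussian rows, conditions on the covariance let OMP avoid false selections with order $k\log p$ observations. For sub-Gaussian rows, the same conditions give only $k^2+k\log p$, and the quadratic term is already needed for a sample pooled from two Gaussian populations. Among designs with a Gaussian component, the parameter $\Lambda$ interpolates between these rates.

Several questions remain. We have not removed Condition 3. In particular, we do not know whether Corollary 2.5 holds for $x=\Sigma^{1/2}z$ with independent random signs $z_i$. For intermediate $\Lambda$, our general upper and lower bounds differ by a factor $\log p$, although Theorem 2.2 closes this gap for the design (2). We have treated exactly sparse vectors only, and not the approximately sparse vectors of [8]. Finally, no attempt was made to optimize constants, and the value of $c$ given by our proof is very small.

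## Appendix A. Tail bounds

The first lemma is the standard sample covariance bound; see [15, Theorem 5.39 and Remark 5.40].

**Lemma A.1.** *Let $z_1,\dots,z_s\in\mathbb R^r$ be i.i.d., with $\mathbb Ee^{\langle v,z_1\rangle}\le e^{K^2\|v\|^2/2}$ for all $v$. For $t\ge0$, with probability at least $1-e^{-t}$,*
$$\Big\|\sum_{\ell\le s}\big(z_\ell z_\ell^T-\mathbb Ez_\ell z_\ell^T\big)\Big\|_{op}\le C\big(\sqrt{s(r+t)}+r+t\big).$$

The case $s=1$ also gives $(\mathbb E\|z_1\|^b)^{1/b}\le C\sqrt{r+b}$ for $b\ge1$.

**Lemma A.2.** *In the setting of Section 4, under (6), $\|\sum_{\ell\le n}f_\ell^2x_\ell x_\ell^T\|_{op}\le Cn$ with probability at least $1-2e^{-q}$.*

*Proof.* Put $l_i=\log(en/i)$. Apply Lemma A.1 to each set $\mathcal I$ of $s$ rows, with $t=q+2sl_s$. There are at most $e^{sl_s}$ such sets, and $\sum_se^{-sl_s}\le1$. Since $sl_s\le\sum_{i\le s}l_i$, with probability at least $1-2e^{-q}$ we have, for all $s$ and $\mathcal I$,
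$$\Big\|\sum_{\ell\in\mathcal I}x_\ell x_\ell^T\Big\|_{op}\le C\Big(k+\sum_{i\le s}l_i\Big),\qquad\sum_{\ell\in\mathcal I}f_\ell^2\le C\Big(q+\sum_{i\le s}l_i\Big).$$
Order the rows so that $f_1^2\ge\dots\ge f_n^2$. For any unit $v$, two summations by parts give
$$\sum_if_i^2\langle x_i,v\rangle^2\le Ckf_1^2+C\sum_if_i^2l_i\le Ck(q+l_1)+Cql_1+C\sum_il_i^2.$$
By (6) and $\sum_il_i^2\le Cn$, this is at most $Cn$. ∎

## Appendix B. Proof of Lemma 2.3

Fix $j$ and drop it from the notation. Let $r=2d+1\le2\log k+1$. Conditioning on an independent copy $\tilde u'$ and using Lemma A.1 gives
$$\|\mathbb E\tilde u^{\otimes s}\|^2=\mathbb E\langle\tilde u,\tilde u'\rangle^s\le(Crk)^{s/2}\qquad(0\le s\le r).\tag{12}$$
For (a) and (b), it is enough to prove
$$\|M_r\|\le C^r(rk)^{(r-3)/4}.\tag{13}$$

*Part (a).* Write $\tilde u=\sum_iz_i\alpha_i$ and $\phi=\sum_iw_iz_i$. Then $\sum_i\alpha_i\alpha_i^T=I_k$, $\sum_iw_i^2\le1$ and $\sum_iw_i\alpha_i=0$. The matrix $\Pi=(\langle\alpha_i,\alpha_{i'}\rangle)$ is an orthogonal projection of rank $k$. Its entrywise powers have spectral norm at most one, being principal submatrices of its tensor powers. Also $\sum_{i,i'}|\Pi_{ii'}|^s\le k$ for $s\ge2$. Consequently,
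$$\Big\|\sum_ib_i\alpha_i^{\otimes s}\Big\|^2\le\min\Big(\sum_ib_i^2,\ k\max_ib_i^2\Big)\qquad(s\ge2).\tag{14}$$

Give a homogeneous polynomial the norm of its symmetric coefficient tensor. This norm is submultiplicative. Let $\psi_i(t)=\log\mathbb Ee^{tz_i}$. The functions $\psi_i$ are analytic and uniformly bounded on a disc whose radius depends only on $K'$. Their $s$th Taylor coefficients are thus at most $C^s$ in magnitude. Define
$$\mathcal M(y)=\mathbb Ee^{\langle\tilde u,y\rangle},\qquad\mathcal K(y)=\sum_iw_i\psi_i'(\langle\alpha_i,y\rangle),$$
and let $\mathcal O$ be the odd part of $\log\mathcal M=\sum_i\psi_i(\langle\alpha_i,\cdot\rangle)$. Then $\mathbb E[\phi e^{\langle\tilde u,y\rangle}]=\mathcal M(y)\mathcal K(y)$. Twice the odd part of this function is $\mathcal M\mathcal Q$, where
$$\mathcal Q(y)=\mathcal K(y)-e^{-2\mathcal O(y)}\mathcal K(-y).$$

The series $\mathcal K$ starts in degree two, and by (14) its degree $s$ part has norm at most $C^s$. The series $\mathcal O$ starts in degree three, and its degree $s$ part has norm at most $C^s\sqrt k\le(Ck^{1/6})^s$. An integer $s$ has at most $2^s$ compositions, so the bound $(Ck^{1/6})^s$ also holds for $e^{-2\mathcal O}-1$.

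The quadratic terms of $\mathcal Q$ cancel. Its homogeneous parts therefore satisfy
$$\mathcal Q_s=0\ \ (s\le2),\qquad\|\mathcal Q_3\|,\|\mathcal Q_4\|\le C,\qquad\|\mathcal Q_s\|\le C^sk^{(s-2)/6}\ \ (s\ge5).$$
Now $(s-2)/6=(s-3)/4-(s-5)/12$ and $r\le Ck^{1/12}$. Hence $r^s\|\mathcal Q_s\|\le C^rk^{(s-3)/4}$ for $3\le s\le r$. Comparing terms of degree $r$ and using (12),
$$2\|M_r\|\le\sum_{s=3}^r\frac{r!}{(r-s)!}\,\|\mathcal Q_s\|\,\|\mathbb E\tilde u^{\otimes(r-s)}\|\le C^r(rk)^{(r-3)/4}.$$
This is (13).

*Part (b).* Let $b_s=\sup_{\|T\|\le1}\mathbb E\langle T,\tilde u^{\otimes s}\rangle^2$, so that $b_0=1$. The Poincaré inequality and (12) give
$$b_s\le(Crk)^{s/2}+K's^2b_{s-1}.$$
Since $r^2\le C\sqrt k$, induction yields $b_s\le(Crk)^{s/2}$ for $s\le r$, with a larger constant.

Let $\psi(y)=\langle T,y^{\otimes r}\rangle$, where $T$ is symmetric with norm one. The variable $\phi$ has variance at most one and is orthogonal to affine functions of $\tilde u$. Moreover, $\mathbb E\nabla^2\psi(\tilde u)=0$ by symmetry, because $r$ is odd. Three applications of the Poincaré inequality give
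$$\langle M_r,T\rangle^2\le\operatorname{Var}\big(\psi(\tilde u)-\langle\mathbb E\nabla\psi,\tilde u\rangle\big)\le K'^2\,\mathbb E\|\nabla^2\psi\|^2\le K'^3\,\mathbb E\|\nabla^3\psi\|^2\le K'^3r^6b_{r-3}.$$
This proves (13).

*Part (c).* Let $\mathcal G_d(\Gamma)=(2d-1)!!\operatorname{Sym}(\Gamma^{\otimes d})$ be the moment tensor of order $2d$ of $N(0,\Gamma)$, where $\operatorname{Sym}$ denotes symmetrization. Gaussian integration by parts and $\mathbb Ec_\xi=0$ give
$$M_r=r\operatorname{Sym}\mathbb E\big[c_\xi\otimes(\mathcal G_d(\Gamma_\xi)-\mathcal G_d(I))\big].$$
Along the segment $\Gamma(t)=I+t(\Gamma_\xi-I)$, the derivative of $\mathcal G_d$ is
$$d(2d-1)\operatorname{Sym}\big((\Gamma_\xi-I)\otimes\mathcal G_{d-1}(\Gamma(t))\big).$$
The bound (12), applied to $N(0,\Gamma(t))$, gives $\|\mathcal G_{d-1}(\Gamma(t))\|^2\le(Crk)^{d-1}$. Therefore
$$\|M_r\|^2\le r^6(Crk)^{d-1}\,\mathbb E\big[\|c_\xi\|^2\|\Gamma_\xi-I\|^2\big],$$
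which is Condition 4 with the stated $\Lambda$. ∎
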